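\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsM}{\varepsilon_{\mathsf{mach}}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Solve}{\mathsf{Solve}}

\title{Precision limits of strict error bounds for\\ hierarchical convex quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interior point method of Neuenhofen and Bellavia minimizes first a residual norm and then a convex quadratic over a box. It meets a prescribed tolerance at both levels with a number of digits that does not depend on conditioning. We determine how far this extends to $k\ge3$ levels. The literal extension cannot be obtained from rounded data at any precision. If each level may concede up to its tolerance to the later levels, the problem becomes solvable, but the requested digits add up. Let the data be normalized, the tolerances be at most $1/32$, and $S=\sum_{j\le k-2}\log_2(1/\tol_j)$. With at least $k-1$ variables, $S-4$ bits per data entry are necessary in the worst case, and $S+3$ are sufficient if neither of the last two levels requests more than $S$ bits. For a common tolerance, deterministic matrix-free methods need $\Omega(\tol^{-(k-1)/2})$ products on a class of scaled instances of large dimension. This is attained up to a factor $\cO(k^3\log(1/\tol))$.
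\end{abstract}

\section{Introduction}

We study the precision that is needed to solve a hierarchy of $k\ge2$ convex objectives on the box $\Om=[-1,1]^n$:
\begin{equation}\tag{\textsf{hierQP}}\label{eq:hier}
\begin{aligned}
&\operatorname*{lex\,min}_{x\in\Om}\ \big(f_1(x),\dots,f_k(x)\big),\\
&f_j(x)=\|A_jx-b_j\|_2\quad(j<k),\qquad f_k(x)=q(x)=\tfrac12x\tp Qx+c\tp x,
\end{aligned}
\end{equation}
where $Q$ is symmetric positive semi-definite. Each \emph{level} $f_j$ is minimized over the minimizers of the earlier levels, and $x^\star$ denotes a point that remains at the end. Such hierarchies arise when groups of possibly inconsistent equations are ranked by priority, for instance in robot control \cite{EMW}.

The case $k=2$ is the problem \textsf{boxQP} of Neuenhofen and Bellavia \cite{NB}. Their method returns a point with
\begin{equation}\label{eq:strict}
f_j(x)\le f_j(x^\star)+\tol_j\qquad(j=1,\dots,k)
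\end{equation}
for $k=2$ and $\tol_1=\tol_2=\tol$. Their analysis gives $\cO(L\sqrt n)$ iterations with $\cO(L)$ digits. Here the problem factor $L$ is the sum of the logarithms of one plus the data norms, of the dimensions, and of $1/\tol$. No condition number enters, although $q(x^\star)$ is a discontinuous function of the data. We ask whether this independence survives more levels or a stronger guarantee, and at what cost.

To compare guarantees we use thresholds. For $u\in\R^j$ put
\[
K(u)=\{x\in\Om: f_i(x)\le u_i\text{ for }i\le j\},\qquad
g_j(u)=\min\{f_j(x):x\in K(u_1,\dots,u_{j-1})\}.
\]
We call $u\in\R^j$ \emph{admissible} if
\begin{equation}\label{eq:adm}
g_i(u)\le u_i\le g_i(u)+\tol_i\qquad(i=1,\dots,j).
\end{equation}
Thus each level concedes at most its tolerance to the later ones, as in the classical method of successive concessions \cite{PG}. For admissible $u$ the set $K(u)$ is not empty.

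\begin{defn}[Solutions]
A point $x\in\Om$ is
\begin{itemize}
\item a \emph{strict solution} if it satisfies \eqref{eq:strict};
\item a \emph{concession solution} if there is an admissible $u\in\R^k$ with $f_j(x)\le u_j+\tol_j$ for all $j$;
\item a \emph{self-consistent solution} if $(f_1(x),\dots,f_k(x))$ is admissible.
\end{itemize}
\end{defn}

The last condition says that no level can be improved by more than its tolerance without making an earlier level worse. Strict and self-consistent solutions are concession solutions, so a lower bound for concession solutions covers all three notions. For $k=2$, a concession solution is a strict solution for the doubled tolerances, because $x^\star\in K(u_1)$. Both notions therefore extend the guarantee of \cite{NB}.

Our results are as follows. They concern tolerances $\tol_j\le1/32$ and data scaled as in Section~\ref{sec:notation} or, for the last item, as in Section~\ref{sec:mf}.

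\begin{enumerate}
\item \emph{Strict error bounds end at two levels.} For $k\ge3$, rounded data do not determine a strict solution at any precision. For $k=2$, the bound on $q$ cannot be made two-sided (Theorem~\ref{thm:strict}).

This part is elementary and the phenomenon is not new. Instability from the third level on has been observed for leximin and leximax objectives \cite{Diana,ASS}. Two-sided bounds for two levels are intractable for zero-respecting first-order methods \cite{Zhang}. Arguments with two indistinguishable inputs are developed in general in \cite{BHV}.

\item \emph{For concession solutions the digits add up.} Let $k\ge3$, $n\ge k-1$ and
\[
S=\sum_{j=1}^{k-2}\log_2(1/\tol_j).
\]
Every method, randomized or not, needs at least $S-4$ bits per data entry in the worst case. If $\tol_{k-1},\tol_k\ge2^{-S}$, then $S+3$ bits suffice (Theorem~\ref{thm:digits}). This is the main result. For $\tol_j=1/32$ the hard instances have $L=\cO(\log k)$ and need $5k-14$ bits. So the $\cO(L)$ digits of \cite{NB} fall short by an exponential margin.

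Diana et al.\ \cite{Diana} use a definition of the same shape for lexicographic fairness, together with the device of tightening thresholds to absorb data errors. We require the thresholds to be attainable, since the later conditions are void once $K(u)$ is empty. The sum $S$ is the price of attainability. We know of no earlier sharp bound of this kind.

\item \emph{The dimension caps the sum.} When $2\le n<k-1$, the $n-1$ largest terms of $S$ must still be paid, and the $n+1$ largest terms suffice under the corresponding condition on the last two levels (Theorem~\ref{thm:digits}).

\item \emph{Self-consistent solutions pay for all $k$ levels}, when $n\ge k+1$ (Theorem~\ref{thm:self}). This notion follows the approximation concept of Hartman et al.\ \cite{Hartman}. For \textsf{boxQP} itself, comparing $q(x)$ with all points whose residual is no larger than that of $x$ doubles the number of bits needed.

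\item \emph{The matrix-free cost is exponential in the number of levels.} For $k\ge3$, a common tolerance and large dimension, deterministic methods need $\Omega(\tol^{-(k-1)/2})$ products to find a concession solution. This is sharp up to a factor $\cO(k^3\log(1/\tol))$ (Theorem~\ref{thm:mf}).

The closest results treat one level \cite{Nem,DEM}, linearly constrained and saddle point problems \cite{OX}, and two levels \cite{Zhang}. We borrow the resisting oracle from \cite{Nem,OX}. The bisection in our upper bound is that of \cite{Nes,Zhang}.
\end{enumerate}

Section~\ref{sec:ex} describes the example behind all lower bounds. Section~\ref{sec:alg} gives the algorithm that matches them. Section~\ref{sec:stab} treats rounding and Section~\ref{sec:mf} treats matrix-free methods. The proofs are collected in Appendices A to C.

\subsection{Notation}\label{sec:notation}

The vector of all ones is $\one$, and $|\cdot|$ acts on each entry. A scalar that is added to a vector is added to each entry. We write $u_{<j}=(u_1,\dots,u_{j-1})$. An empty list of thresholds gives $K=\Om$, a minimum over the empty set is $+\infty$, and an empty product is $1$. Lowering thresholds can only increase $g_j$.

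Throughout, $0<\tol_j\le1/32$. An instance is \emph{normalized} if
\begin{equation}\label{eq:norm}
\big\|\,|A_j|\one+|b_j|\,\big\|_2\le1\quad(j<k),\qquad \tfrac12\one\tp|Q|\one+|c|\tp\one\le\tfrac12 .
\end{equation}
This only fixes the unit in which each tolerance is measured. It implies that the values of each level on $\Om$ lie in an interval of length one.

\section{The Example}\label{sec:ex}

\paragraph{Functions.}
Let $p\ge1$ and $\Theta_0=1$, and let $\Theta_1,\dots,\Theta_p>0$ satisfy
\begin{equation}\label{eq:ratios}
\Theta_j/\Theta_{j-1}\ge\tol_j\quad(j<p),\qquad \Theta_p/\Theta_{p-1}\ge4\,\tol_p .
\end{equation}
For $z\in[0,1]^p$ and a sign $s=\pm1$ define
\[
\zeta_s(z)=\frac{1+s(2z_p-1)}2,\qquad \varphi_s(z)=\sum_{j<p}\Theta_jz_j+\Theta_p\,\zeta_s(z).
\]
Thus $\zeta_{+}=z_p$ and $\zeta_{-}=1-z_p$.

\begin{defn}[Chain]
The first $p$ levels form a \emph{chain of sign $s$} if there is a map $x\mapsto z(x)$ from $\Om$ onto $[0,1]^p$ with two properties:
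\begin{enumerate}
\item[(i)] $\min\{f_1(x):z(x)=z\}=\varphi_s(z)$ for every $z\in[0,1]^p$;
\item[(ii)] $f_{j+1}(x)$ equals $1-z_j(x)$ up to an additive constant, for $1\le j<p$.
\end{enumerate}
\end{defn}

\paragraph{Working principle.}
The sign enters only through the tiny coefficient $\Theta_p$. Level~1 fixes a budget for $\varphi_s$. Level~2 spends this budget on $z_1$, except for its own concession, which is worth at most $\Theta_1\tol_2$. Level~3 spends the rest on $z_2$, and so on. The budget that is left for $\zeta_s$ is at most $\Theta_{p-1}\tol_p$, however the concessions are chosen. Two more levels, with opposite preferences for $z_p$, then record the sign.

\begin{lem}[Chain]\label{lem:chain}
Let the first $p$ levels form a chain of sign $s$.
\begin{enumerate}
\item[(a)] If $u\in\R^p$ is admissible and $x\in K(u)$, then $\zeta_s(z(x))\le1/4$.
\item[(b)] If $k=p+2$, $f_{k-1}=1-z_p$ and $q=z_p-1/2$, then every concession solution $x$ satisfies $\zeta_s(z(x))\le5/16$.
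\end{enumerate}
\end{lem}
\begin{proof}Appendix A.\renewcommand{\qedsymbol}{}\end{proof}

Since $\zeta_++\zeta_-=1$, two instances as in (b) with the same map $z$ and opposite signs have no common concession solution.

\section{The Algorithm}\label{sec:alg}

In this section the levels may be any continuous convex functions, provided that the values of each on $\Om$ lie in an interval of length one.

\paragraph{Inexact solver.}
The algorithm accesses the levels only through a subroutine of accuracy $\eps>0$. A call $\Solve_j(w)$ with $w\in\R^{j-1}$ is allowed if $K(w-\eps)\ne\emptyset$. It returns $x\in\Om$ and $\gamma\in\R$ such that
\begin{equation}\label{eq:solver}
f_i(x)\le w_i+\eps\quad(i<j),\qquad f_j(x)\le\gamma+\eps,\qquad \gamma\le g_j(w-\eps)+\eps .
\end{equation}
We implement it from rounded data in Section~\ref{sec:stab} and from matrix-vector products in Section~\ref{sec:mf}.

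\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $p:=k-2$ for a concession solution, $p:=k$ for a self-consistent solution
\For{$j=1,\dots,p$}
  \State $(x_j,\gamma_j):=\Solve_j(v_{<j}+\eps)$
  \State $v_j:=\gamma_j-\eps+\tol_j$
\EndFor
\If{$p=k-2$}
  \State $(x',\gamma):=\Solve_{k-1}(v-\eps)$\label{ln:km1}
  \State $(x,\gamma'):=\Solve_k\big((v+\eps,\ \gamma+2\eps)\big)$\label{ln:k}
\Else
  \State $(x,\gamma'):=\Solve_k(v_{<k}-\eps)$\label{ln:self}
\EndIf
\State \Return $x$
\end{algorithmic}
\caption{Successive concessions with an inexact solver}\label{alg}
\end{algorithm}

\paragraph{Working strategy.}
The loop concedes as much as it can safely do. Lowering the thresholds $v$ preserves the upper bounds in \eqref{eq:adm}, so errors can be absorbed by lowering them, as long as $K$ stays non-empty. The next lemma says how much room there is.

The last two levels need no room. An error at level $k-1$ may be large, but it is explained by a slightly different choice of the earlier concessions. At level $k$, a value that is too low does no harm.

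\subsection{Proof of correctness}

Let $P$ be the smallest product of at most $n+1$ of the numbers $\tol_1,\dots,\tol_p$, taken with distinct indices.

\begin{lem}[Margin]\label{lem:margin}
Let $v\in\R^p$. Suppose that for each $j\le p$ there is $x_j\in\Om$ with $f_i(x_j)\le v_i$ for $i<j$ and $f_j(x_j)\le v_j-\tol_j$. Then $K(v-P/2)\ne\emptyset$.
\end{lem}
\begin{proof}Appendix A.\renewcommand{\qedsymbol}{}\end{proof}

\begin{thm}[Correctness]\label{thm:correct}
Let $\eps\le P/8$ and $\eps\le\tol_j/4$ for all $j$. Then all calls in Algorithm~\ref{alg} are allowed. The output is a concession solution if $p=k-2$, and a self-consistent solution if $p=k$.
\end{thm}
\begin{proof}Appendix A.\renewcommand{\qedsymbol}{}\end{proof}

\section{Numerical stability}\label{sec:stab}

Suppose that each entry of $A_j,b_j,Q,c$ is rounded to the nearest binary floating-point number with a significand of $t$ bits and an unrestricted exponent. The unit round-off is $\epsM=2^{-t}$. A method sees the rounded data, the dimensions and the tolerances. It may then compute without any restriction.

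We call two normalized instances \emph{twins} if their rounded data coincide. If twins have no common solution, then every method fails on one of them with probability at least $1/2$. In particular, the lower bounds below apply to the working precision of any method that stores its input in that precision.

\subsection{Strict error bounds}

\begin{thm}[Strict bounds end at two levels]\label{thm:strict}
Let $n\ge2$ and let $t$ be arbitrary. For every $k\ge3$ there are twins without a common strict solution. For $k=2$ there are twins with $q(x^\star)=-1/2$ and $q(x^\star)=1/2$, respectively.
\end{thm}
\begin{proof}Appendix B.\renewcommand{\qedsymbol}{}\end{proof}

\subsection{The critical value of $\epsM$}

For $k\ge3$ and $r\ge1$, let $\Pi_r$ be the product of the $\min\{r,k-2\}$ smallest of the numbers $\tol_1,\dots,\tol_{k-2}$. If $r\ge k-2$, then $\Pi_r=2^{-S}$.

\begin{thm}[The digits add up]\label{thm:digits}
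Let $k\ge3$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $\epsM>16\,\Pi_{n-1}$, there are twins without a common concession solution.
\item[(b)] If $\epsM\le\min\{\Pi_{n+1},\tol_{k-1},\tol_k\}/8$, then a concession solution of every normalized instance can be determined from its rounded data.
\end{enumerate}
\end{thm}
\begin{proof}Appendix B.\renewcommand{\qedsymbol}{}\end{proof}

For example, let $\tol_j=10^{-6}$ and $n\ge4$. Then data in double precision ($t=53$) always suffice for four levels, and they do not always suffice for five. For a common tolerance, three levels cost $\log_2(1/\tol)+\cO(1)$ bits, and each further level costs another $\log_2(1/\tol)$ as long as $k\le n+1$.

\begin{thm}[Self-consistent solutions]\label{thm:self}
Let $k\ge2$, $n\ge k+1$ and $\Pi=\tol_1\cdots\tol_k$. If $\epsM>16\,\Pi$, there are twins without a common self-consistent solution. If $\epsM\le\Pi/8$, then a self-consistent solution of every normalized instance can be determined from its rounded data.
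\end{thm}
\begin{proof}Appendix B.\renewcommand{\qedsymbol}{}\end{proof}

\subsection{Working precision of the interior point method}

The two upper bounds above count the bits of the data and make no claim about running time. An efficient method follows from the classical idea of weighting the levels \cite{Sherali}.

\begin{prop}[Penalty form]\label{prop:penalty}
For a normalized instance put $W_1=1$, $W_{j+1}=W_j\tol_j^2/2$ and $\Phi=\sum_{j<k}W_jf_j^2+W_kq$. Every $x\in\Om$ with $\Phi(x)\le\min_{\Om}\Phi+W_{k+1}$ is a self-consistent solution.
\end{prop}
\begin{proof}Appendix B.\renewcommand{\qedsymbol}{}\end{proof}

Minimizing $\Phi$ to the tolerance $W_{k+1}$ is an instance of \textsf{boxQP} with $A=0$ and $b=0$. Its data have bounded norm, so its problem factor is
\[
L'=\cO\Big(\log n+\sum_{j\le k}\log(1/\tol_j)\Big).
\]
By the analysis in \cite[Sections 2 to 4]{NB}, it is solved in $\cO(L'\sqrt n)$ iterations with $\cO(L')$ digits. For a common tolerance, $k\ge3$ and $n\ge k-1$, Theorem~\ref{thm:digits}(a) shows that this number of digits is optimal up to a constant factor and the term $\log n$.

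\section{Matrix-free methods}\label{sec:mf}

We now let the data be exact but accessible only through products, a regime that is emphasized in \cite{NB}. A \emph{query} consists of vectors $x,y_1,\dots,y_{k-1}$. Its answer is $Qx$ together with all $A_jx$ and all $A_j\tp y_j$. The vectors $b_j$ and $c$ are known, and all other computations are free.

In place of \eqref{eq:norm} we use a spectral scaling. For $\Lambda\ge1$, let $\cC(\Lambda)$ be the class of instances with
\[
f_j\le1\ \text{ and }\ |q|\le\tfrac12\ \text{ on }\Om,\qquad
\sqrt n\,\|A_j\|_2\le\Lambda,\qquad n\|Q\|_2\le\Lambda^2\qquad(j<k).
\]

\begin{thm}[Number of products]\label{thm:mf}
Let $k\ge3$ and $\tol_j=\tol$ for all $j$.
\begin{enumerate}
\item[(a)] Let $T=\lfloor\tol^{-(k-1)/2}/46\rfloor\ge1$. No deterministic method with at most $T$ queries finds a concession solution of every instance in $\cC(2\sqrt k)$ with $n=2(k-1)T^2$ variables.
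\item[(b)] In any dimension, a deterministic method finds a concession solution of every instance in $\cC(\Lambda)$ with
$\cO\big(k^{5/2}\Lambda\,\tol^{-(k-1)/2}\log(1/\tol)\big)$ queries.
\end{enumerate}
\end{thm}
\begin{proof}Appendix C.\renewcommand{\qedsymbol}{}\end{proof}

The exponent comes from the first level. It must be resolved to an accuracy of about $\tol^{k-2}$, at points where the residual has size $\tol$ and the norm therefore has curvature $1/\tol$.

\section{Conclusions}

The condition-free guarantee of \cite{NB} depends on having two levels and one-sided bounds. With more levels it survives in the form of concession solutions. For normalized data and enough variables, the number of bits needed is then the sum of the bits requested at all levels but the last two, up to an additive constant, provided that these two do not request more on their own. The same product of tolerances governs the cost of deterministic matrix-free methods.

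Two gaps remain. For $n<k-1$, the bounds in Theorem~\ref{thm:digits} differ by up to two terms of the sum. And Theorem~\ref{thm:mf}(a) is proved only for deterministic methods.

\begin{thebibliography}{99}
\bibitem{ASS} J.~Abernethy, R.~E.~Schapire, U.~Syed. Lexicographic optimization: algorithms and stability. \emph{AISTATS}, 2024.
\bibitem{BHV} A.~Bastounis, A.~C.~Hansen, V.~Vla\v{c}i\'c. The extended Smale's 9th problem. arXiv:2110.15734, 2021.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Diana} E.~Diana, W.~Gill, I.~Globus-Harris, M.~Kearns, A.~Roth, S.~Sharifi-Malvajerdi. Lexicographically fair learning: algorithms and generalization. \emph{FORC}, 2021.
\bibitem{EMW} A.~Escande, N.~Mansard, P.-B.~Wieber. Hierarchical quadratic programming: fast online humanoid-robot motion generation. \emph{Int. J. Robotics Research} 33, 2014.
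\bibitem{Hartman} E.~Hartman, A.~Hassidim, Y.~Aumann, E.~Segal-Halevi. Leximin approximation: from single-objective to multi-objective. \emph{ECAI}, 2023.
\bibitem{Nem} A.~S.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NB} M.~Neuenhofen, S.~Bellavia. Stable interior point method for convex quadratic programming with strict error bounds. arXiv:1711.01418, 2017.
\bibitem{OX} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Programming} 185, 2021.
\bibitem{PG} V.~V.~Podinovskii, V.~M.~Gavrilov. \emph{Optimization by Successively Applied Criteria} (in Russian). Sovetskoe Radio, 1975.
\bibitem{Sherali} H.~D.~Sherali. Equivalent weights for lexicographic multi-objective programs: characterizations and computations. \emph{European J. Oper. Res.} 11, 1982.
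\bibitem{Zhang} H.~Zhang, L.~Chen, J.~Xu, J.~Zhang. Functionally constrained algorithm solves convex simple bilevel problems. \emph{NeurIPS}, 2024.
\end{thebibliography}

\section{Appendix A: Proofs for the example and the algorithm}

\subsection{The chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
(a) Adding a constant to a level only shifts its threshold, so we may assume $f_{j+1}=1-z_j$ for $j<p$. Put $\theta_j=\Theta_j/\Theta_{j-1}$, and $a_i=\max\{0,1-u_{i+1}\}$ for $i<p$. By properties (i) and (ii), the image of $K(u_1,\dots,u_j)$ under $z$ is
\[
Z_j=\{z\in[0,1]^p:\ \varphi_s(z)\le u_1,\ \ z_i\ge a_i\text{ for }i<j\}.
\]
We show by induction on $j\le p$ that $a_1,\dots,a_{j-1}\le1$ and
\begin{equation}\label{eq:budget}
u_1=\sum_{i<j}\Theta_ia_i+\Theta_{j-1}r_j\qquad\text{for some }r_j\in[0,\tol_j].
\end{equation}
For $j=1$ this holds with $r_1=u_1$, because $g_1=\min\varphi_s=0$.

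Let it hold for some $j<p$. Every $z\in Z_j$ satisfies $\Theta_jz_j\le\Theta_{j-1}r_j$, that is, $z_j\le r_j/\theta_j$. By \eqref{eq:ratios} we have $r_j/\theta_j\le1$. So the bound is attained in $Z_j$: take $z_i=a_i$ for $i<j$, $z_j=r_j/\theta_j$, $z_i=0$ for $j<i<p$, and $\zeta_s(z)=0$. Hence $g_{j+1}(u)=1-r_j/\theta_j$. Admissibility gives
\[
r_j/\theta_j-\tol_{j+1}\ \le\ 1-u_{j+1}\ \le\ r_j/\theta_j .
\]
Since $r_j\ge0$, the same two bounds hold for $a_j$. Thus $a_j\le1$, and $r_{j+1}:=r_j/\theta_j-a_j$ lies in $[0,\tol_{j+1}]$. The identity $\Theta_{j-1}r_j=\Theta_j(a_j+r_{j+1})$ completes the induction.

For $z\in Z_p$, equation \eqref{eq:budget} gives $\Theta_p\zeta_s(z)\le\Theta_{p-1}\tol_p$. By \eqref{eq:ratios}, $\zeta_s(z)\le1/4$.

(b) Let $u\in\R^k$ be admissible with $f_j(x)\le u_j+\tol_j$ for all $j$. Then
\[
f_j(x)\le g_j(u)+2\,\tol_j\le g_j(u)+1/16 .
\]
For $j=k-1$ and $j=k$, the set $K(u_{<j})$ is a non-empty subset of $K(u_1,\dots,u_p)$, so (a) applies to its points. If $s=+1$, then $g_k(u)\le1/4-1/2$, and hence $z_p(x)\le5/16$. If $s=-1$, then $g_{k-1}(u)\le1/4$, and hence $1-z_p(x)\le5/16$.
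\end{proof}

\subsection{The margin}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The case $p=0$ is trivial. For $p\ge1$ we first prove a bound that does not involve the dimension. Put
\[
\sigma=\frac{\tol_1\cdots\tol_p}{1+\tol_1+\tol_1\tol_2+\dots+\tol_1\cdots\tol_{p-1}}\ \ge\ \frac{\tol_1\cdots\tol_p}{2}.
\]
Define $\beta_0=0$ and $\beta_j=(\beta_{j-1}+\sigma)/\tol_j$. This sequence is increasing, and
\[
\beta_p=\sigma\sum_{i=1}^p(\tol_i\cdots\tol_p)^{-1}=1 .
\]
So $y=\sum_i(\beta_i-\beta_{i-1})x_i$ is a convex combination and lies in $\Om$.

Fix $j$. For $i>j$ we have $f_j(x_i)-v_j\le0$, and for $i=j$ we have $f_j(x_i)-v_j\le-\tol_j$. For $i<j$ we use that the values of $f_j$ lie in an interval of length one:
\[
f_j(x_i)-v_j\le f_j(x_j)+1-v_j\le1-\tol_j .
\]
By convexity,
\[
f_j(y)-v_j\le\beta_{j-1}(1-\tol_j)-(\beta_j-\beta_{j-1})\tol_j=\beta_{j-1}-\beta_j\tol_j=-\sigma .
\]

The hypothesis of the lemma is inherited by every subset of the levels, kept in their order. Apply the bound just proved to the subsets of size at most $n+1$. It follows that any $n+1$ or fewer of the convex sets
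\[
\{x\in\Om:f_j(x)\le v_j-P/2\}\subset\R^n\qquad(j=1,\dots,p)
\]
have a common point. By Helly's theorem, all of them have a common point.
\end{proof}

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
\emph{The loop.} Suppose that the first $j$ calls were allowed. By \eqref{eq:solver}, for each $l\le j$ we have
\begin{gather}
v_l\le g_l(v)+\tol_l,\label{eq:upper}\\
f_i(x_l)\le v_i+2\eps\quad(i<l),\qquad f_l(x_l)\le v_l+2\eps-\tol_l .\notag
\end{gather}
Apply Lemma~\ref{lem:margin} to $(v_1,\dots,v_j)+2\eps$. The constant $P$ for these $j$ levels is at least the one for all $p$ levels, which is at least $8\eps$. Hence
\begin{equation}\label{eq:room}
K\big((v_1,\dots,v_j)-2\eps\big)\ne\emptyset .
\end{equation}
So the next call is allowed, and by induction \eqref{eq:upper} and \eqref{eq:room} hold up to $j=p$.

We note a consequence:
\begin{equation}\label{eq:lowering}
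\text{every }u\in\R^p\text{ with }u\le v\text{ and }K(u)\ne\emptyset\text{ is admissible.}
\end{equation}
Indeed, $K(u)\ne\emptyset$ gives $u_j\ge g_j(u)$, and \eqref{eq:upper} gives $u_j\le v_j\le g_j(v)+\tol_j\le g_j(u)+\tol_j$.

\emph{The case $p=k$.} The call in line~\ref{ln:self} is allowed by \eqref{eq:room}. Its output satisfies $f_i(x)\le v_i$ for $i<k$. Moreover, $f_k(x)\le g_k(v-2\eps)+2\eps\le v_k$, again by \eqref{eq:room}. By \eqref{eq:lowering}, the vector $(f_1(x),\dots,f_k(x))$ is admissible.

\emph{The case $p=k-2$.} For $\tau\in[0,2\eps]$ let $G(\tau)=g_{k-1}(v-\tau)$. This function is finite by \eqref{eq:room}, and it is non-decreasing. It is convex because the levels are convex, and it is lower semicontinuous because $\Om$ is compact. A finite convex lower semicontinuous function on a compact interval is continuous.

The call in line~\ref{ln:km1} is allowed by \eqref{eq:room}. It returns $x'\in K(v)$ with $f_{k-1}(x')\le\gamma+\eps$, and $\gamma\le G(2\eps)+\eps$. Thus $G(0)\le\gamma+\eps$ and $G(2\eps)\ge\gamma-\eps$. By continuity there is $\tau\in[0,2\eps]$ with $|G(\tau)-\gamma|\le\eps$. Define
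\[
u_j=v_j-\tau\quad(j\le k-2),\qquad u_{k-1}=G(\tau),\qquad u_k=g_k(u).
\]
The first $k-2$ thresholds are admissible by \eqref{eq:lowering}, and the last two concede nothing. So $u$ is admissible.

The argument $w$ of the call in line~\ref{ln:k} satisfies $w-\eps=(v,\gamma+\eps)\ge u_{<k}$. Hence this call is allowed, and $g_k(w-\eps)\le u_k$. By \eqref{eq:solver},
\begin{align*}
f_j(x)&\le v_j+2\eps\le u_j+4\eps\qquad(j\le k-2),\\
f_{k-1}(x)&\le\gamma+3\eps\le u_{k-1}+4\eps,\\
f_k(x)&\le u_k+2\eps .
\end{align*}
Since $4\eps\le\tol_j$ for all $j$, the point $x$ is a concession solution.
\end{proof}

\section{Appendix B: Proofs for the section on stability}

\subsection{Construction of twins}

Take $p+1$ variables $x_0,\dots,x_p$; any further variables are unused. Put $z_j(x)=(1+x_j)/2$ for $1\le j\le p$. Let $\Theta_1,\dots,\Theta_p$ be positive with sum at most $1/8$. With $\lambda(x)=(x_p-x_0)/4$, define the first level by
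\begin{equation}\label{eq:twin}
A_1x-b_1=\begin{pmatrix}\lambda(x)+\varphi_s(z(x))\\ \lambda(x)-\varphi_s(z(x))\end{pmatrix},
\qquad\text{so that}\qquad f_1=\sqrt2\,\sqrt{\lambda^2+\varphi_s^2}.
\end{equation}
This level has three properties.

\begin{enumerate}
\item For fixed $z$, the minimum of $f_1$ is $\sqrt2\,\varphi_s(z)$, attained at $x_0=x_p$. Multiplying $\Theta_1,\dots,\Theta_p$ by $\sqrt2$ preserves \eqref{eq:ratios}.

\item Each entry of $|A_1|\one+|b_1|$ is at most $1/2+\sum_j\Theta_j\le5/8$. So \eqref{eq:norm} holds for this level.

\item The sign affects only the two coefficients of $x_p$, which are $1/4\pm s\Theta_p/2$. The floating-point neighbours of $1/4$ are at distance $\epsM/4$ and $\epsM/2$ from it. So both coefficients round to $1/4$ when
\begin{equation}\label{eq:hidden}
\Theta_p<\epsM/4 .
\end{equation}
\end{enumerate}

All other levels will be of the form $0$, or $|(1-x_j)/2|=1-z_j$, or $q=\pm x_j/2$. They satisfy \eqref{eq:norm} and do not depend on $s$. Under \eqref{eq:hidden}, the two signs therefore give twins.

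A level that is identically zero has non-negative admissible thresholds and removes no point. Such levels can be inserted anywhere before the last level without changing the solutions.

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Take $p=1$ and $0<\Theta_1<\min\{\epsM/4,1/8\}$. The level \eqref{eq:twin} vanishes exactly when $x_0=x_1=-s$. With $q=x_1/2$ we get $q(x^\star)=-s/2$, which proves the claim for $k=2$.

For $k\ge3$ add the level $f_2=(1-x_1)/2$ and $k-3$ zero levels. If $s=+1$, the bound \eqref{eq:strict} for $q$ forces $x_1\le-15/16$. If $s=-1$, then $f_2(x^\star)=0$, and the bound for $f_2$ forces $x_1\ge15/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}]
(a) Let $p=\min\{k-2,n-1\}$. Among the first $k-2$ levels, select $p$ with the smallest tolerances and make the others zero. After the zero levels are deleted and the rest are renumbered, we may assume $k=p+2$ and $\Pi_{n-1}=\tol_1\cdots\tol_p$. Choose
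\begin{equation}\label{eq:Theta}
\Theta_j=\tol_1\cdots\tol_j\quad(j<p),\qquad\Theta_p=4\,\tol_1\cdots\tol_p .
\end{equation}
These numbers satisfy \eqref{eq:ratios}. Their sum is at most $1/8$: for $p=1$ it is $4\,\tol_1$, and for $p\ge2$ we have $\Theta_1\le1/32$ and all later ratios are at most $1/8$.

Use \eqref{eq:twin} as the first level, $f_{j+1}=1-z_j$ for $1\le j\le p$, and $q=x_p/2=z_p-1/2$. The assumption $\epsM>16\,\Pi_{n-1}$ is \eqref{eq:hidden}, so the two signs give twins. By Lemma~\ref{lem:chain}(b) they have no common concession solution.

(b) Let $\hat f_j$ be the levels defined by the rounded data. Each entry has relative error at most $\epsM$. So \eqref{eq:norm} gives $|\hat f_j-f_j|\le\eps:=\epsM$ on $\Om$.

Implement $\Solve_j(w)$ as follows. Let $x$ minimize $\hat f_j$ over the compact set
\[
\{y\in\Om:\hat f_i(y)\le w_i\text{ for }i<j\},
\]
and put $\gamma=\hat f_j(x)$. This set contains $K(w-\eps)$, so it is not empty and $\gamma\le g_j(w-\eps)+\eps$. The other inequalities in \eqref{eq:solver} follow from $f_i\le\hat f_i+\eps$. Convexity of the rounded levels is not needed.

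For $p=k-2$ we have $P=\Pi_{n+1}$, and $P\le\tol_j$ for all $j\le k-2$. So the assumptions of Theorem~\ref{thm:correct} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
For the lower bound take $p=k$ and the coefficients \eqref{eq:Theta}. Use \eqref{eq:twin} as the first level, $f_{j+1}=1-z_j$ for $1\le j\le k-2$, and $q=-x_{k-1}/2$, which equals $1-z_{k-1}$ up to a constant. The two signs give twins, because $\epsM>16\,\Pi$ is \eqref{eq:hidden}.

If $x$ is self-consistent, then $u=(f_1(x),\dots,f_k(x))$ is admissible and $x\in K(u)$. By Lemma~\ref{lem:chain}(a), $\zeta_s(z(x))\le1/4$. This cannot hold for both signs.

For the upper bound use the solver from the previous proof and Theorem~\ref{thm:correct} with $p=k$. Here $P\ge\Pi$ and $\tol_j\ge\Pi$.
\end{proof}

\subsection{The penalty form}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
Suppose that $x$ is not self-consistent. Then there are $j$ and $y\in\Om$ with $f_i(y)\le f_i(x)$ for $i<j$ and $f_j(y)<f_j(x)-\tol_j$.

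Compare the terms of $\Phi$ at $y$ with those at $x$. The terms before the $j$th do not increase. The $j$th term decreases by more than $W_j\tol_j^2=2W_{j+1}$. Each later term increases by at most its weight. Since $\sum_{i=j+1}^{k+1}W_i\le2W_{j+1}$, we obtain $\Phi(y)<\Phi(x)-W_{k+1}$. This contradicts the assumption on $x$.
\end{proof}

\section{Appendix C: Proofs for the section on matrix-free methods}

\subsection{Proof of Theorem~\ref{thm:mf}(a)}

We build a chain whose sign reaches the coefficient $\Theta_p$ only along a path of $2T$ hidden vectors.

\paragraph{Parameters.}
Put $p=k-2$, $D=2T^2$, $\beta=1/(4\sqrt T)$, and
\[
\Theta_j=2\,\tol^j\quad(1\le j<p),\qquad \Theta_p=8\,\tol^p,\qquad \delta=16T^2\Theta_p^2 .
\]
Then $0\le\varphi_s\le\sum_{j=1}^p\Theta_j\le8\,\tol\le1/4$. Since $46^2>2048$, the choice of $T$ gives
\begin{equation}\label{eq:Tsmall}
\delta\le16T^2\Theta_p\cdot8\,\tol=1024\,T^2\tol^{k-1}\le1/2 .
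\end{equation}

\paragraph{Instances.}
There are $p$ \emph{visible} blocks of $D$ variables and $T$ \emph{hidden} blocks of $2T$ variables. So $n=(p+1)D=2(k-1)T^2$. Let $\xi_j$ be the mean of the $j$th visible block, and put $z_j=(1+\xi_j)/2$. The levels after the first are $f_{j+1}=|(1-\xi_j)/2|=1-z_j$ for $1\le j\le p$, and $q=\xi_p/2$.

The first level depends on $s$ and on vectors $\nu_i,\omega_i\in\R^{2T}$, $1\le i\le T$, with
\begin{equation}\label{eq:vectors}
\|\nu_i\|_\infty\le1,\qquad\|\nu_i\|_2^2\ge T,\qquad\|\omega_i\|_2=1 .
\end{equation}
Let $x^{(i)}$ be the $i$th hidden block. Define
\begin{align*}
\eta_i&=\nu_i\tp x^{(i)}/\|\nu_i\|_2^2\quad(1\le i\le T), & \eta_{T+1}&=s\,\xi_p/2,\\
\rho_i&=\beta(\eta_{i+1}-\eta_i)\quad(1\le i\le T), & \rho_0&=\sum_{j<p}\Theta_jz_j+\Theta_p/2+\Theta_p\eta_1 .
\end{align*}
The residual is $A_1x-b_1=(\rho_0,\rho_1\omega_1,\dots,\rho_T\omega_T)$. Thus $f_1^2=\sum_{i=0}^T\rho_i^2$. The vector $b_1$ depends neither on $s$ nor on the vectors \eqref{eq:vectors}.

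\paragraph{The first $p$ levels form a chain.}
The sum of the $\rho_i$ telescopes, which gives
\begin{equation}\label{eq:tele}
\rho_0+\frac{\Theta_p}{\beta}\sum_{i=1}^T\rho_i=\varphi_s(z).
\end{equation}
Since $T\Theta_p^2/\beta^2=\delta$, the Cauchy--Schwarz inequality yields $f_1\ge\varphi_s(z)/\sqrt{1+\delta}$.

Equality holds if $\rho_i=\Theta_p\varphi_s(z)/(\beta(1+\delta))$ for $1\le i\le T$, because \eqref{eq:tele} then gives $\rho_0=\varphi_s(z)/(1+\delta)$. For given $z$, these equations determine $\eta_1,\dots,\eta_T$. By \eqref{eq:Tsmall},
\[
|\eta_i|\le\tfrac12+T\Theta_p\varphi_s(z)/\beta^2=\tfrac12+16T^2\Theta_p\varphi_s(z)\le1 .
\]
So the choice $x^{(i)}=\eta_i\nu_i$ lies in the box and attains equality.

Property (i) therefore holds with the coefficients $\Theta_j/\sqrt{1+\delta}$, $1\le j\le p$. They satisfy \eqref{eq:ratios}, since $\sqrt{1+\delta}\le2$. By Lemma~\ref{lem:chain}(b), two such instances with opposite signs have no common concession solution, whatever their vectors \eqref{eq:vectors} are.

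\paragraph{The instances lie in $\cC(2\sqrt k)$.}
On $\Om$ we have $|\eta_i|\le\sqrt2$. Hence $\sum_{i\ge1}\rho_i^2\le8T\beta^2=1/2$ and $|\rho_0|\le(1+\sqrt2)/4$. This gives $f_1\le1$.

Now let $\|x\|_2=1$. Then $|\xi_j|\le1/\sqrt D$. Since the blocks are disjoint, $\|(\eta_1,\dots,\eta_{T+1})\|_2\le1/\sqrt T$. It follows that
\[
\|(\rho_1,\dots,\rho_T)\|_2\le\frac{2\beta}{\sqrt T}=\frac1{2T}\le\frac1{\sqrt D}.
\]
By \eqref{eq:Tsmall} we have $\Theta_p\le1/(4\sqrt D)$. So the linear part of $\rho_0$ has modulus at most $1/(8\sqrt D)+1/(4\sqrt D)$. Altogether $\|A_1\|_2\le2/\sqrt D$.

The other matrices $A_j$ have norm $1/(2\sqrt D)$, and $Q=0$. Since $n=(k-1)D$, all conditions of the class hold.

\paragraph{The resisting oracle.}
Define vectors $h_0,\dots,h_{2T+1}$, each extended by zeros. Those with an even index lie in the residual space, and those with an odd index lie in $\R^n$:
\begin{itemize}
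\item $h_0$ is the unit vector of the entry $\rho_0$;
\item $h_{2i-1}$ is $\nu_i/\|\nu_i\|_2^2$ in the $i$th hidden block;
\item $h_{2i}$ is $\omega_i$ in the $i$th block of the residual;
\item $h_{2T+1}$ is the vector with $h_{2T+1}\tp x=\xi_p$.
\end{itemize}
Then $A_1$ is a fixed matrix plus one rank-one term for each consecutive pair $(h_l,h_{l+1})$. The coefficients of these terms are fixed, except that the last one, $s\beta/2$, carries the sign. Call $\min\{l,2T+1-l\}$ the \emph{depth} of $h_l$. The two vectors of depth zero are fixed in advance.

Consider a deterministic method. We may assume that it makes exactly $T$ queries. After seeing query $d$, and before answering it, we choose the two vectors of depth $d$. We make each of them orthogonal to the corresponding parts ($x$ or $y_1$) of the queries $1,\dots,d$.

This imposes at most $T$ homogeneous linear equations in $\R^{2T}$. For $\omega_i$ take any unit solution. For $\nu_i$ take a vertex of the polytope of solutions in $[-1,1]^{2T}$. At a vertex at least $T$ coordinates equal $\pm1$, so \eqref{eq:vectors} holds.

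In the final instance, query $d$ is orthogonal to all vectors of depth at least $d$. Its answer therefore involves only vectors of depth at most $d$, which have already been chosen. We give this answer for $s=+1$. After $T$ queries the instance is complete, and it is consistent with all answers.

Now replace $h_{T+1},\dots,h_{2T}$ by their negatives and $s$ by $-1$. This preserves \eqref{eq:vectors}. It changes only the rank-one term of the pair $(h_T,h_{T+1})$. Both of these vectors have depth $T$, so this term contributes to no answer. The method thus receives the same answers on two instances of opposite signs. It returns the same point for both, and so it fails on one of them. \qed

\subsection{Proof of Theorem~\ref{thm:mf}(b)}

\paragraph{Smoothing.}
Let $\mu=\tol/k$ and $\tol'=\tol-\mu$. Put $\tilde f_j=(f_j^2+\mu^2)^{1/2}$ for $j<k$, and $\tilde f_k=q$. These functions are convex. On $\Om$, the values of each lie in an interval of length one inside $[-1/2,2]$. Their gradients are Lipschitz on $\R^n$ with constant $M=\Lambda^2/(n\mu)$. All values and gradients at one point cost two queries.

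Let $x$ be a concession solution for the levels $\tilde f_j$ and the tolerance $\tol'$, with thresholds $\tilde u$. We claim that $x$ is a concession solution of the original instance. Put $u_j=(\tilde u_j^2-\mu^2)^{1/2}$ for $j<k$, and $u_k=\tilde u_k$. The sets $K$ are the same in both problems, so $u_j\ge g_j(u)$. From $f_j\le\tilde f_j\le f_j+\mu$ we get
\[
u_j\le\tilde u_j\le g_j(u)+\mu+\tol',\qquad f_j(x)\le\tilde u_j+\tol'\le u_j+\mu+\tol' .
\]
This proves the claim.

By Theorem~\ref{thm:correct}, it remains to carry out $k$ calls of the solver for the smoothed levels, with
\[
\eps=(\tol')^{k-2}/8\ \ge\ \tol^{k-2}/(8e).
\]
From here on, $g_j$ refers to the smoothed levels.

\paragraph{The solver.}
We use the following result \cite[Section 2.3]{Nes}. Let $H$ be a maximum of finitely many convex functions with $M$-Lipschitz gradients. Started at $0$, the accelerated minimax scheme finds, after $N$ evaluations of these functions and their gradients, a point $x\in\Om$ with
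\[
H(x)-\min_{\Om}H=\cO\Big(\big(H(0)-\min_{\Om}H+Mn\big)/N^2\Big).
\]

For an allowed call $\Solve_j(w)$ and a trial value $\gamma$, apply this to
\[
H_\gamma=\max\{\tilde f_1-w_1,\ \dots,\ \tilde f_{j-1}-w_{j-1},\ \tilde f_j-\gamma\}.
\]
Here $H_\gamma(0)-\min_{\Om}H_\gamma\le1$. So the error is at most $\eps$ after
\[
N=\cO\big(\Lambda/\sqrt{\mu\eps}\big)=\cO\big(\sqrt k\,\Lambda\,\tol^{-(k-1)/2}\big)
\]
evaluations.

Call the trial successful if the resulting point satisfies $H_\gamma(x)\le\eps$. Every trial with $\gamma\ge g_j(w)$ is successful. In particular $\gamma=2$ is successful, while $-1<g_j(w)$. Bisect the interval $[-1,2]$, keeping a successful upper end and a lower end below $g_j(w)$, until its length is at most $\eps$. Return the upper end $\gamma$ and its point $x$. Then
\[
H_\gamma(x)\le\eps,\qquad\gamma\le g_j(w)+\eps\le g_j(w-\eps)+\eps,
\]
which is \eqref{eq:solver}.

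Each of the $k$ calls takes $\cO(\log(1/\eps))=\cO(k\log(1/\tol))$ trials, and each trial takes $\cO(N)$ queries. This gives the stated bound. \qed

\end{document}
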